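# THE RIGHT SPACE CAN BE LEARNED: FULL-SPACE STATIONARITY FOR PRIVATE FEDERATED ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training in a $d$-dimensional subspace of a $D$-dimensional model reduces privacy noise, but the subspace must itself be chosen privately. The convergence theorem for FedTIE controls only the gradient inside the chosen subspace and does not guarantee a good choice. We give a federated protocol that learns its subspace during training and competes with the best one, without public data, convexity, or a trusted server. Suppose the gradients of the average loss lie within $\kappa$ of some unknown $d$-dimensional subspace. We bound the squared full gradient by order $\kappa^2+u\sqrt{d(L\Delta+\kappa^2D)}$, up to logarithms and clipping bias. Here $L$ is the smoothness, $\Delta$ the initial gap, and $u$ the noise scale of one private release. The ambient dimension therefore enters only through the residual $\kappa$. We prove that every private protocol incurs a term of order $u\kappa\sqrt D$, so our cost for selecting the space is optimal up to $\sqrt d$. We also obtain a faster rate for individually smooth losses.

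## 1 INTRODUCTION

Differentially private (DP) fine-tuning adds noise to every trained coordinate, which makes compact parameterizations attractive. FedTIE (Anonymous, 2027) selects an isometric embedding $P\in\mathbb R^{D\times d}$ during a private warm-up, freezes it, and trains $d$ latent variables.

Its main convergence result, Theorem 3, bounds the projected gradient. Consider $K$ clients with $n$ records each, clipping threshold $C$, and concentrated-DP budget $\rho$, and write
$$u=\frac{C}{n\sqrt{K\rho}}.$$
With full batches, full participation and tuned step size, that theorem and Eq. 75 of the same paper bound the squared full gradient by order
$$\mathcal R_{P,T}+B^2+u\sqrt{dL\Delta}.\tag{1}$$
Here $B$ is the clipping bias and $\mathcal R_{P,T}$ is the mean squared gradient discarded by $P$. Nothing guarantees that $\mathcal R_{P,T}$ is small, even when an excellent subspace exists. Training all coordinates removes this term but replaces $d$ by $D$.

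We replace the residual of a heuristically chosen embedding by that of the best subspace. Our contributions are:

- **An oracle inequality.** Theorem 2 attains the form of Eq. 1 for the best $d$-dimensional subspace, plus an explicit selection cost. It holds with high probability and requires neither bounded client heterogeneity nor smooth client objectives.
- **A faster rate for smooth losses.** Theorem 3 attains the exponent $2/3$ with $d$ in place of $D$. The ambient dimension appears only in a term of order $1/n$.
- **A lower bound.** Theorem 4 shows that the selection cost has the optimal dependence on $u$, $\kappa$ and $D$.

The table gives the value of $n\sqrt{K\rho}$ needed for full gradient norm $O(\alpha)$ when $\kappa\le\alpha$. It takes $C=L=\Delta=1$ and $B=0$, and omits logarithms.

| Method | Smoothness | Requirement |
|---|---|---|
| FedTIE, if handed a good subspace | client averages | $\sqrt d/\alpha^2$ |
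| Noisy gradient descent | global average | $\sqrt D/\alpha^2$ |
| **Theorem 2** | global average | $\sqrt d\,(1+\kappa\sqrt D)/\alpha^2$ |
| Private SPIDER | each loss | $\sqrt D/\alpha^{3/2}$ |
| **Theorem 3** | each loss | $\sqrt d/\alpha^{3/2}+\sqrt{dD}/\alpha$ |
| **Lower bound (Theorem 4)** | each loss | $\kappa\sqrt D/\alpha^2$ |

## 2 RELATED WORK

**Private Nonconvex Optimization.** Noisy gradient descent has gradient norm of order $(\sqrt D/n\varepsilon)^{1/2}$ (Wang et al., 2017). For individually smooth losses, the exponent improves to $2/3$ (Arora et al., 2023), also without a trusted server (Lowy et al., 2023). Lowy et al. (2024) obtain $D^{2/3}/n\varepsilon$ using a trusted curator, exponential time, and a bound on the distance to a near-minimizer.

**Low-Dimensional Structure.** Zhou et al. (2021) estimate a gradient subspace from public data. Without public data, dimension-free nonconvex rates are known for generalized linear models (Song et al., 2021; Arora et al., 2023) and for Hessians of small trace (Zhang et al., 2024). Our condition implies neither. For example, adding $\kappa\sqrt{\kappa^2/L^2+\|x\|^2}$ to a function changes its gradients by at most $\kappa$, but adds $LD$ to its Hessian trace at the origin. The parameter $\kappa$ is a sublevel-set version of the restricted Lipschitz coefficient of Li et al. (2022), whose guarantees require convexity. We know of no earlier private oracle inequality for general nonconvex objectives under this condition.

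**Techniques We Build On.** Cosson et al. (2023) grow a subspace from occasional full gradients in non-private optimization. Paying for an expensive release only when a model fails is the idea behind private multiplicative weights (Hardt & Rothblum, 2010). Lemma 1 is the standard conditioning argument for adaptive Gaussian queries (see Simchowitz et al., 2018). Lemma 2 adapts the elliptical potential argument (Abbasi-Yadkori et al., 2011). The new step is to fit coefficients in a random sketch and apply them to ambient probes that may consist almost entirely of noise.

## 3 METHOD

### 3.1 PRELIMINARIES AND MOTIVATION

**Objective.** Let $x\in\mathbb R^D$ be the displacement of the concatenated LoRA factors from their public reference. Put $N=Kn$ and
$$F(x)=\frac1N\sum_z\ell(x;z),\qquad g(x;z)=\operatorname{clip}_C\nabla\ell(x;z),\qquad g(x)=\frac1N\sum_z g(x;z).$$
We assume that $\nabla F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and $\|g(x)-\nabla F(x)\|\le B$ for all $x$. Unmarked matrix norms are operator norms, and $\lesssim$ hides absolute constants. For a failure probability $\beta\in(0,1)$, set
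$$\lambda=\log\frac{10N\,\big(2+(C^2+L\Delta)/u^2\big)}{\beta}.$$

**Privacy.** A protocol is $\rho$-zCDP if replacing one record changes the law of its entire transcript by Rényi divergence at most $a\rho$, at every order $a>1$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $s$ costs $s^2/(2\sigma^2)$. Replacing $M$ records gives KL divergence at most $M^2\rho$ (Bun & Steinke, 2016).

**Quality of a subspace.** Let $\mathcal X=\{x:F(x)\le F(0)\}$. For a subspace $V$, let $\Pi_V$ and $\Pi_V^\perp$ project onto $V$ and its complement. Define
$$\kappa_V=\sup_{x\in\mathcal X}\|\Pi_V^\perp\nabla F(x)\|,\qquad w_V=\mathbb E_{\xi\sim\mathcal N(0,I_D)}\sup_{x\in\mathcal X}|\langle\xi,\Pi_V^\perp\nabla F(x)\rangle|.$$
Always $w_V\le\kappa_V\sqrt D$. The subspace may depend on the private data. Per-example and per-client gradients need not be close to it.

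**Why noisy directions suffice.** Within $\mathcal X$, moving a distance $r$ orthogonally to $V$ changes $F$ by at most $\kappa_Vr$. A very noisy gradient can thus remain a good descent direction. However, its noise obscures how it should be combined with earlier directions. We recover that information from a sketch whose dimension does not depend on $D$.

### 3.2 A GROWING EMBEDDING

For a public matrix $H$, the release $\operatorname{Rel}(H,x,\sigma)$ is the average of the client messages
$$\frac1n\sum_{z\text{ held by the client}}\operatorname{clip}_{2C}\big(Hg(x;z)\big)+\mathcal N(0,K\sigma^2I).$$
Its noise has covariance $\sigma^2I$.

The inputs are an integer $d\ge1$ and an accuracy $\alpha$. If $\alpha^2\ge2L\Delta$, we return $0$. Otherwise, with $c_1=12\cdot10^4$, set
$$T=\lfloor20L\Delta/\alpha^2\rfloor+1,\qquad m=\min\{16d,T\},\qquad h=\alpha/(4L),$$
$$\sigma_1^2=16u^2T,\qquad\sigma_2^2=32u^2m,\qquad k=\lceil c_1(T+\lambda)\rceil,\qquad p=\lceil c_1(m+\lambda)\rceil.$$
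Draw independent public matrices $S\in\mathbb R^{k\times D}$ and $R_t\in\mathbb R^{p\times k}$ with i.i.d. entries $\mathcal N(0,1/k)$ and $\mathcal N(0,1/p)$, respectively. The server maintains an embedding $Y$ with columns in $\mathbb R^D$ and a table $A$ with columns in $\mathbb R^k$. Both start empty.

### 3.3 FEDERATED OPTIMIZATION WITH THE GROWING EMBEDDING

**Algorithm 1.** Start from $x_0=0$. For $t=0,\dots,T-1$:

1. *Read.* Obtain $b_t=\operatorname{Rel}(R_tS,x_t,\sigma_1)$ and set $s_t=\|b_t\|$. Halt if $s_t\le\alpha$.
2. *Fit.* Let $\theta_t$ be the least-norm minimizer of $e_t(\theta)=\|R_tA\theta-b_t/s_t\|$ over $\|\theta\|\le1$.
3. *Probe, only if $e_t(\theta_t)>1/3$.* Halt if $A$ already has $m$ columns. Otherwise append $\operatorname{Rel}(S,x_t,\sigma_2)/s_t$ to $A$ and $\operatorname{Rel}(I_D,x_t,\sigma_2)/s_t$ to $Y$. Reset $\theta_t$ to the coordinate vector of the new column.
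4. *Step.* Set $x_{t+1}=x_t-hY\theta_t$.

Return the iterate $\hat x$ with the smallest reading $s_t$.

### 3.4 COMPLEXITY ANALYSIS

An ordinary round uploads $O(d+\lambda)$ numbers per client and broadcasts $\theta_t$. At most $16d$ rounds transmit ambient vectors. Given the public randomness, each client communicates $O(T(d+\lambda)+dD)$ numbers in total, compared with $TD$ for full-space training. All computation takes polynomial time. The constants have not been optimized.

## 4 MAIN RESULTS

**Theorem 1** (End-to-end privacy). *Algorithm 1 is $\rho$-zCDP, with no assumption on the losses.*

Let $\mathcal T$ be the set of rounds in which a probe is released. Define the residual of the best subspace in hindsight by
$$\mathcal R_d=\min_{\dim V\le d}\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\|\Pi_V^\perp\nabla F(x_t)\|^2,$$
with $\mathcal R_d=0$ if $\mathcal T$ is empty.

**Theorem 2** (Full-space stationarity). *There is an absolute constant $c_0$ with the following property. Let $V$ be any subspace of dimension at most $d$, and suppose*
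$$\alpha^2\ge c_0\Big(B^2+u\sqrt{(d+\lambda)L\Delta}+\min\big\{u^2dD,\ \kappa_V^2+uw_V\sqrt d\,\big\}\Big).\tag{2}$$
*Then, with probability at least $1-\beta$, Algorithm 1 satisfies*
$$\|\nabla F(\hat x)\|^2\le100\max\{\alpha^2,\mathcal R_d\}\qquad\text{and}\qquad\mathcal R_d\le\kappa_V^2.$$

The first branch of the minimum needs no structural assumption. It gives
$$\|\nabla F(\hat x)\|^2\lesssim\mathcal R_d+B^2+u\sqrt{(d+\lambda)L\Delta}+u^2dD.$$
This has the form of Eq. 1, with the residual measured on our probe points and minimized over subspaces. The extra term is of order $1/n^2$. The second branch gives
$$\|\nabla F(\hat x)\|^2\lesssim\kappa_V^2+B^2+u\sqrt{(d+\lambda)(L\Delta+w_V^2)},\tag{3}$$
in which $D$ does not appear. When $w_V^2\le L\Delta$, Eq. 3 matches the bound available when $V$ is known, up to the additive logarithm. Taking $V=\mathbb R^D$ recovers the usual full-space rate.

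The structural parameters need not be known.

**Corollary 1.** *A $\rho$-zCDP protocol that is given only $C,L,\Delta,n,K,\rho,\beta$ achieves, with probability at least $1-\beta$,*
$$\|\nabla F(\hat x)\|^2\lesssim B^2+\inf_{V\ne\{0\}}\Big\{\kappa_V^2+\lambda u\sqrt{(\dim V+\lambda)(L\Delta+w_V^2)}\Big\}.$$

**Theorem 3** (Individually smooth losses). *Suppose every $\ell(\cdot;z)$ is $C$-Lipschitz and $L$-smooth, and let $1\le d\le D$. Algorithm 2 in Appendix C.3 is $\rho$-zCDP. With probability at least $1-\beta$, it satisfies $\mathcal R_d\le\inf_{\dim V\le d}\kappa_V^2$ and*
$$\|\nabla F(\hat x)\|\lesssim\sqrt{\mathcal R_d}+\Big(\frac{u^2(d+\lambda)L\Delta}{C}\Big)^{1/3}+u\sqrt{d(D+\lambda)}.$$

The lower bound allows each message to depend arbitrarily on the sender's data, its own randomness, and the preceding transcript.

**Theorem 4** (The cost of selecting the space). *Let $\kappa>0$ and $a^2=u\kappa\sqrt D/10$. Suppose*
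$$\max\{2\kappa,u,C/n\}\le a\le\min\{C/2,\ L\Delta/(3C)\}.$$
*For every $\rho$-zCDP protocol there is an instance with convex, $C$-Lipschitz, $L$-smooth losses, initial gap at most $\Delta$, and $\kappa_V\le\kappa$ for some line $V$, on which*
$$\Pr\big[\|\nabla F(\hat x)\|^2\ge u\kappa\sqrt D/40\big]\ge4/5.$$

The condition $a\ge2\kappa$ says that the selection cost exceeds $\kappa^2$ by a constant factor. The case $K=1$ covers every algorithm run by a trusted curator.

## 5 CONCLUSION

A private protocol can compete with the best low-dimensional training space without being given it, and the ambient dimension matters only in proportion to the gradient mass outside that space. A factor $\sqrt d$ separates our upper and lower bounds on the selection cost. We do not prove that the term $u\sqrt{dL\Delta}$, inherited from Eq. 1, is optimal. Our protocols use dense embeddings, full batches and all clients, and we have not evaluated them experimentally.

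## A ANALYSIS OF THE SKETCH AND THE EMBEDDING

We use two facts about an $i\times j$ standard Gaussian matrix $\Gamma$ (Vershynin, 2018, Sections 5.2, 7.3 and 8.7).

- **(G1)** The bounds $\|\Gamma\|\le\sqrt i+\sqrt j+r$ and $\min_{\|\theta\|=1}\|\Gamma\theta\|\ge\sqrt i-\sqrt j-r$ each fail with probability at most $e^{-r^2/2}$.
- **(G2)** Let $\mathcal H\subset\mathbb R^i$ lie in the centered ball of radius $\kappa$, and let $w=\mathbb E\sup_{v\in\mathcal H}|\langle\xi,v\rangle|$. By Chevet's inequality and Gaussian concentration, with probability at least $1-e^{-\lambda}$,
$$\sup_{v\in\mathcal H,\ \|\theta\|\le1}|\langle v,\Gamma\theta\rangle|\lesssim w+\kappa\sqrt{j+\lambda}.$$

Call a matrix *faithful* on a subspace if it multiplies every norm there by a factor in $[0.99,1.01]$.

**Lemma 1** (Adaptive sketching). *Let $S$ have $k\ge10^4\max\{4j,8\lambda\}$ rows and i.i.d. $\mathcal N(0,1/k)$ entries. Suppose each of $v_1,\dots,v_j$ is determined by the images under $S$ of its predecessors and by randomness independent of $S$. Then $S$ is faithful on their span with probability at least $1-2e^{-\lambda}$.*

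*Proof.* Condition on the independent randomness and orthonormalize the vectors in order. By induction and rotation invariance, the restriction of $S$ to the complement of the earlier basis vectors remains Gaussian given their images. Each new basis vector therefore has an independent $\mathcal N(0,I_k/k)$ image.

When $v_i$ adds no direction, insert an independent dummy column with the same law. This produces a $k\times j$ matrix with i.i.d. $\mathcal N(0,1/k)$ entries. Apply (G1) with $r=\sqrt k/200$. □

**Lemma 2** (Counting new directions). *Let $v_1,\dots,v_{16d}$ have norms at most $1.04$. Suppose each $v_j$ is at distance more than $1/4$ from $\{\sum_{i<j}\theta_iv_i:\|\theta\|\le1\}$. Then every subspace $V$ of dimension at most $d$ satisfies*
$$\frac1{16d}\sum_j\|\Pi_V^\perp v_j\|^2\ge\frac1{64}.$$

*Proof.* Let $G_j=[v_1,\dots,v_j]$ and $M_j=I+16G_jG_j^\top$. The ridge regression identity gives
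$$16\,v_j^\top M_{j-1}^{-1}v_j=\min_\theta\big\{\|\theta\|^2+16\|v_j-G_{j-1}\theta\|^2\big\}\ge1.$$
By the matrix determinant lemma, $\det M_{16d}\ge2^{16d}$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the blocks $V$ and $V^\perp$, with the AM–GM inequality on the first and $1+y\le e^y$ on the second. Since $1+256\cdot1.04^2<2^9$,
$$2^{16d}\le2^{9d}\exp\Big(16\sum_j\|\Pi_V^\perp v_j\|^2\Big).$$
The claim follows from $7\log2>4$. □

## B PROOF OF THE PRIVACY GUARANTEE

*Proof of Theorem 1.* A client message has sensitivity $4C/n$, so $\operatorname{Rel}(H,x,\sigma)$ costs $8u^2\rho/\sigma^2$. The at most $T$ readings cost $\rho/2$ in total. The at most $2m$ probe releases cost another $\rho/2$.

Which release comes next depends only on the transcript. If adaptively chosen Rényi costs sum to at most a fixed budget on every transcript, the composition satisfies that budget (Feldman & Zrnic, 2021). Applying this at every order proves the claim. □

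Because the denominators are public, the same proof covers the add/remove adjacency used for FedTIE.

## C CONVERGENCE ANALYSIS

### C.1 FINITE-HORIZON FULL-SPACE STATIONARITY

*Proof of Theorem 2.* Smoothness gives $\|\nabla F(0)\|^2\le2L\Delta$, so we may assume $\alpha^2<2L\Delta$. Then $T\le22L\Delta/\alpha^2$. For large $c_0$, Eq. 2 yields
$$u\sqrt{T(d+\lambda)}\le5\alpha/c_0,\qquad B\le0.01\alpha,\qquad e^{-\lambda}\le\frac{\beta}{10NT}.\tag{4}$$
Set $W=\mathbb R^D$ if the first branch attains the minimum in Eq. 2, and $W=V$ otherwise. Write $g_t=g(x_t)$.

**Step 1: a good event.** Draw all aggregate noise in advance. Let $\zeta_t$ be the reading noise. Let $Z\in\mathbb R^{k\times m}$ and $\Xi\in\mathbb R^{D\times m}$ hold the noise of the successive probes.

First consider the run in which $\operatorname{clip}_{2C}$ is omitted. It accesses $S$ only through $Sg_0,Sg_1,\dots$. We claim that, with probability at least $1-\beta$, the following hold for all executed rounds $t$ and records $z$:

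- **(E1)** $S$ is faithful on the span of $g_0,\dots,g_t$ and $g(x_t;z)$.
- **(E2)** $R_t$ is faithful on the span of $Sg_t$, $Sg(x_t;z)$, and the columns of $A$ at the start of round $t$.
- **(E3)** $\|\zeta_t\|$, $\|Z\|$ and $\|\Pi_W\Xi\|$ are at most $0.01\alpha$.
- **(E4)** $|\langle\nabla F(x),\Pi_W^\perp\Xi\theta\rangle|\le0.01\alpha^2$ for all $x\in\mathcal X$ and $\|\theta\|\le1$.

For each pair $(t,z)$, Lemma 1 gives (E1), where vectors after halting are taken to be zero. It also gives (E2), because the at most $m+2$ spanning vectors are independent of $R_t$.

Since $m\le\min\{16d,T\}$, (G1) bounds $\|\zeta_t\|$, $\|Z\|$ and $\|\Pi_V\Xi\|$ by $O(u\sqrt{T(d+\lambda)})$. The bound on $\|\Xi\|$ has an additional $O(u\sqrt{dD})$, which is needed only when $W=\mathbb R^D$. Eqs. 2 and 4 now give (E3).

Event (E4) is trivial when $W=\mathbb R^D$. Otherwise (G2) bounds its left side by
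$$O\big(uw_V\sqrt d+\kappa_Vu\sqrt{T(d+\lambda)}\big)=O(\alpha^2/c_0).$$
The total failure probability is at most $(4NT+T+3)e^{-\lambda}\le\beta$.

On (E1) and (E2), every vector passed to $\operatorname{clip}_{2C}$ has norm below $2C$. By induction, the actual run coincides with this one. We work on these events from now on.

**Step 2: what the fit measures.** In every round,
$$\|g_t\|\le(s_t+0.01\alpha)/0.98\le1.04\max\{s_t,\alpha\}.\tag{5}$$
Now suppose $s_t>\alpha$ and put $v_t=g_t/s_t$. Since $\|R_tSv_t\|\in[0.99,1.01]$, we have $0.97\le\|v_t\|\le1.031$.

Let $G$ have as columns the vectors $v_i$ from the probes so far. Every probe was divided by a number exceeding $\alpha$. Hence for each $\|\theta\|\le1$ there is $\tilde\theta\in\mathbb R^m$, with $\|\tilde\theta\|\le1$, such that
$$A\theta=SG\theta+Z\tilde\theta/\alpha,\qquad Y\theta=G\theta+\Xi\tilde\theta/\alpha.\tag{6}$$
Apply (E2) to $A\theta-Sv_t$, apply (E1) to $G\theta-v_t$, and use (E3). This gives
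$$0.98\,\|G\theta-v_t\|-0.021\le e_t(\theta)\le1.021\,\|G\theta-v_t\|+0.021.$$
There are two consequences:

- A probe is requested only if $\|G\theta-v_t\|>1/4$ for all $\|\theta\|\le1$.
- Every step has $\|G\theta_t-v_t\|\le0.37$. After a probe this distance is zero.

**Step 3: descent.** Suppose $x_t\in\mathcal X$ and round $t$ takes a step. By Eq. 6,
$$Y\theta_t=y+\Pi_W^\perp\Xi\tilde\theta_t/\alpha,\qquad\text{where}\quad y=G\theta_t+\Pi_W\Xi\tilde\theta_t/\alpha.$$
We have $\|y-v_t\|\le0.38$, so $\|y\|^2\le2$. The vector $f=\nabla F(x_t)/s_t$ is within $0.01$ of $v_t$. Thus $\|f\|\ge0.96$ and $\langle f,y\rangle\ge\|f\|(\|f\|-0.39)\ge1/2$. By smoothness,
$$F(x_t-hy)\le F(x_t)-h\alpha/2+Lh^2=F(x_t)-h\alpha/4.$$

Traverse the segment from $x_t-hy$ to $x_{t+1}$ in unit time. While the segment is in $\mathcal X$, (E4) bounds the derivative of $F$ by $0.01h\alpha$. It therefore never reaches the level $F(0)$, and the derivative bound holds throughout. Consequently,
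$$F(x_{t+1})\le F(x_t)-0.24h\alpha\le F(x_t)-\frac{\alpha^2}{20L}.$$
By induction all iterates lie in $\mathcal X$, which gives $\mathcal R_d\le\kappa_V^2$.

**Step 4: termination.** Taking $T$ steps would lower $F$ by more than $\Delta$, so the algorithm halts. Either some $s_t\le\alpha$, or an $(m+1)$-st probe is requested.

In the second case $m<T$, so $m=16d$. By Step 2, Lemma 2 applies to $(v_t)_{t\in\mathcal T}$. Let $U$ be a subspace attaining $\mathcal R_d$. Minkowski's inequality gives
$$\frac{\sqrt{\mathcal R_d}}{\min_ts_t}\ge\Big(\frac1m\sum_{t\in\mathcal T}\frac{\|\Pi_U^\perp\nabla F(x_t)\|^2}{s_t^2}\Big)^{1/2}\ge\frac18-0.01\ge\frac19.$$
In both cases,
$$\min_ts_t\le\max\{\alpha,9\sqrt{\mathcal R_d}\}.\tag{7}$$
Eq. 5 and $B\le0.01\alpha$ give $\|\nabla F(\hat x)\|\le1.05\max\{\alpha,9\sqrt{\mathcal R_d}\}$. □

### C.2 UNKNOWN DIMENSION AND RESIDUAL

*Proof of Corollary 1.* Give each run privacy budget $\rho/(4\lambda^2)$ and failure probability $\beta/(4\lambda^2)$. Its parameters then satisfy $u'=2\lambda u$ and $\lambda'\le3\lambda$. Run Algorithm 1 for every $d=2^i$ and $\alpha^2=2^{-j}L\Delta$, with integers $i,j\ge0$, such that
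$$\alpha^2\ge c_0u'\sqrt{(d+\lambda')L\Delta}.$$
This forces $2^i,2^j\le e^\lambda$, so there are at most $4\lambda^2$ runs.

Score each output by $\max\{\alpha,\min_ts_t\}$, add the origin with score $\sqrt{2L\Delta}$, and return the candidate of least score. Eq. 5 uses only (E1), (E2) and the bound on $\zeta_t$, and these need only the displayed condition. Hence every candidate has gradient norm at most $1.04$ times its score, plus $B$.

Fix $V$ attaining the infimum within a factor of two, and round its dimension up to a power of two. Let $\alpha_*^2$ be the right side of Eq. 2, using its second branch and the parameters $u',\lambda'$.

If $\alpha_*^2\le L\Delta$, some run has this dimension and $\alpha^2\in[\alpha_*^2,2\alpha_*^2]$. By Eq. 7 its score is $O(\alpha_*)$. Otherwise the origin has score $O(\alpha_*)$. □

### C.3 INDIVIDUALLY SMOOTH LOSSES

We combine Lemma 2 with the private gradient differences of Arora et al. (2023). Set
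$$\alpha=c_0\Big[\big(u^2(d+\lambda)L\Delta/C\big)^{1/3}+u\sqrt{d(D+\lambda)}\Big],$$
and return $0$ if $\alpha\ge C$. Otherwise define $T$ and $h$ as in Section 3.2, and put
$$m=16d,\quad\sigma_2^2=32u^2m,\quad q=\lfloor4C/\alpha\rfloor,\quad J=\lfloor T/q\rfloor+m+1,\quad\sigma_3^2=32u^2J.$$

**Algorithm 2.** Start at $x=0$. Let $P$ be an orthonormal basis for the span of the probes so far. A block of rounds ends after $q$ steps or after a probe.

1. In the first round of a block, set $b=\operatorname{Rel}(P^\top,x,\sigma_3)$.
2. In each later round, with previous iterate $x^-$, every client sends its average of $P^\top(\nabla\ell(x;z)-\nabla\ell(x^-;z))$ plus $\mathcal N(0,K\sigma_3^2I/q)$. Add the average message to $b$.
3. If $\|b\|>\alpha$, step to $x-hPb/\|b\|$. Otherwise release the probe $y=\operatorname{Rel}(I_D,x,\sigma_2)$ and record $s=\|y\|$.

Halt when $s\le2\alpha$, after $m$ probes, or after $T$ steps. Return the probe point with the smallest $s$.

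*Proof of Theorem 3.* Each per-example difference has norm at most $Lh\le C/q$. A block therefore costs at most $\rho/(4J)+q\cdot\rho/(16qJ)$. There are at most $J$ blocks, and the probes cost at most $\rho/4$. Privacy follows as in Appendix B.

Clipping is inactive. Draw the noise in advance in dimension $m$, indexed by block and position. The error $b-P^\top\nabla F(x)$ is a coordinate projection of one of at most $Jq$ Gaussian partial sums, each of covariance at most $2\sigma_3^2I_m$.

We have $J\lesssim L\Delta/(C\alpha)+d$ and $\log(Jq/\beta)\lesssim d+\lambda$. By (G1), with probability at least $1-\beta$, all these errors are $O(u\sqrt{J(d+\lambda)})$ and the probe noise matrix has norm $O(u\sqrt{d(D+\lambda)})$. Both are at most $0.01\alpha$ for large $c_0$.

Each step then lowers $F$ by at least $0.99h\alpha-Lh^2/2\ge\alpha^2/(5L)$. The iterates stay in $\mathcal X$, and the limit of $T$ steps is never reached. If some $s\le2\alpha$, the output has gradient norm at most $2.01\alpha$.

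Otherwise there are $m$ probes. At each one, $v=\nabla F(x)/s$ satisfies $\|v\|\in[0.995,1.005]$ and $\|P^\top v\|\le0.505$. So $v$ is at distance at least $0.85$ from the range of $P$. Any combination of the earlier such vectors with coefficient norm at most one lies within $0.005$ of that range. Lemma 2 therefore applies and gives $\min s\le8\sqrt{\mathcal R_d}$. The output has gradient norm at most $1.005\min s$. □

## D PROOF OF THE LOWER BOUND

*Proof of Theorem 4.* **Step 1: the instance.** Let $\gamma=\kappa/a\le1/2$, $\mu=2C/L$, and $\nu(x)=\sqrt{\mu^2+\gamma^2\|x\|^2}$. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(s)=\min\{1,\max\{0,s\}\}$. For $v\in\{\pm D^{-1/2}\}^D$, define
$$F_v(x)=a\mu\,\phi\Big(1+\frac{\nu(x)-\langle v,x\rangle}{\mu}\Big),\qquad\text{so that}\qquad\nabla F_v=a\phi'(\cdot)\,(\nabla\nu-v).$$
Since $\|\nabla\nu\|\le\gamma$ and $0\preceq\nabla^2\nu\preceq(\gamma^2/\mu)I$, the function $F_v$ is convex, $1.5a$-Lipschitz and $(2.5a/\mu)$-smooth. Its gradients are within $a\gamma=\kappa$ of the line through $v$. Also $F_v\ge0$ and $F_v(0)=3aC/L\le\Delta$.

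Put $M=\lceil1.5an/C\rceil$, so that $M\le n$ and $M\le2.5an/C$. Give each client $M$ records with loss $(n/M)F_v$ and $n-M$ records with zero loss. Every loss is $C$-Lipschitz and $L$-smooth, and $F=F_v$. If $\|\nabla F_v(\hat x)\|<a/2$, then $\phi'<1$ at $\hat x$, which forces
$$\langle v,\hat x\rangle>\gamma\|\hat x\|.\tag{8}$$

**Step 2: information in the transcript.** Let $Q_v$ be the transcript law. Let $Q_0$ be its law when all losses are zero, and $Q_v^{(i)}$ its law when only client $i$'s losses are set to zero.

The likelihood ratio $dQ_v/dQ_0$ is a product over messages. The factors belonging to client $i$ multiply to $dQ_v/dQ_v^{(i)}$. Group privacy therefore gives
$$\mathrm{KL}(Q_v\|Q_0)=\sum_{i=1}^K\mathrm{KL}(Q_v\|Q_v^{(i)})\le K\rho M^2\le6.25\,a^2/u^2.$$

**Step 3: testing.** Draw $v$ uniformly. Under $Q_0$ the output is independent of $v$. By Hoeffding's inequality, Eq. 8 then has probability at most $e^{-D\gamma^2/2}=e^{-50a^2/u^2}$.

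For any laws $Q,Q'$ and event $E$, data processing gives $Q(E)\log(1/Q'(E))\le\mathrm{KL}(Q\|Q')+\log2$. Under the true joint law, Eq. 8 thus has probability at most
$$\frac{6.25\,a^2/u^2+\log2}{50\,a^2/u^2}<\frac15,$$
because $a\ge u$. Hence for some $v$, with probability at least $4/5$, we have $\|\nabla F_v(\hat x)\|^2\ge a^2/4=u\kappa\sqrt D/40$. □
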